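# The prior mass of weak Besov balls under arbitrary independent priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rivoirard characterized the values of $r$ for which a wavelet prior built from truncated Pareto($p$) variables is carried by the weak Besov space $\mathcal W^*(r,p)$. We treat every prior with independent coefficients, and we estimate the whole distribution of the weak Besov radius. The logarithm of the prior mass of a ball is bounded above and below by one functional of the marginal laws, up to universal factors in its value and in the $p$-th power of the radius. No moment or regularity assumption is needed. A necessary and sufficient condition for almost sure membership follows. When the coefficients are identically distributed within each level, we give a closed formula, with a constant depending on $r$. For Rivoirard's priors we deduce the membership condition for every Pareto index. When the index is $p$, we also find the orders of the small and large deviations of the radius.

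**Key Words:** Bayesian model, Pareto distribution, random wavelet series, small ball probability, weak Besov spaces.

**AMS subject classification:** 60E15, 60F20, 62G05, 42C40.

## 1 Introduction

### 1.1 Motivation

A weak Besov space bounds, for every $\lambda>0$, a weighted count of the wavelet coefficients that exceed $\lambda$. Such spaces describe the maxisets of thresholding rules (Cohen, DeVore, Kerkyacharian and Picard (2001)). It is therefore useful to know which of them carry a given prior, and how much mass the prior gives to their balls.

Rivoirard (2001, Theorem 3.1) answered the first question for a prior modelled on the least favorable priors of Rivoirard (2006). Its coefficients are truncated Pareto($p$) variables with scale proportional to $2^{-j\delta}$ at level $j$. Its realizations lie in $\mathcal W^*(r,p)$ almost surely if and only if $r/2<\delta p$. The same $p$ serves for the prior and for the space. As the author observes, the theorem says nothing about the radius of the ball that contains a realization. Rivoirard (2005) studied membership in weighted weak $l_q$ spaces for mixtures of a point mass and a heavy-tailed density.

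For strong Besov spaces, membership criteria were obtained by Abramovich, Sapatinas and Silverman (1998), Bochkina (2013), and Horst, Jahn and Voigtlaender (2024). These concern coefficients obtained by rescaling and thinning a fixed law.

Several results in probability are also close to our problem.

- Marcus and Pisier (1984) bounded from above the tail of the weak $l_p$ norm of an independent sequence. Marcus and Zinn (1984) proved related upper bounds for weighted empirical processes.
- Montgomery-Smith (2002) and Junge (2006) estimated moments of permutation invariant norms of independent sequences. The weak Besov radius has this invariance only for $r=2$.
- For sums of independent variables, Hitczenko and Montgomery-Smith (2001) obtained two-sided tail estimates, up to constants in the value and in the argument. We adopt their notion of a two-sided estimate.
- Aurzada (2007) studied small ball probabilities in $l_p$ for weighted i.i.d. sequences.

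To our knowledge, no earlier published result gives two-sided bounds for the mass of weak Besov balls under general independent priors.

### 1.2 Outline

Let the wavelet coefficients be independent, with arbitrary laws, and let $Z$ be the $p$-th power of the weak Besov radius. We define a functional $\Phi=B+H+G$ of the marginal laws and prove that
$$\frac1{11}\,\Phi(4t)\le-\log\mathbb P(Z\le t)\le4\,\Phi(t/113)\qquad\text{for all }t>0 .$$
This is a small ball estimate when $\Phi$ is large, and an upper tail estimate when $\Phi$ is small. Moreover, $Z$ is almost surely finite if and only if $H(t)+G(t)<\infty$ for some $t$. Both statements hold for arbitrary positive weights (Theorem 3.1).

In general, $B$ involves a deterministic minimization and $G$ involves one scalar threshold for each dyadic interval. When the law of a coefficient depends only on its level, both can be replaced by explicit series (Theorem 3.2).

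We then return to Pareto priors. Theorem 4.1 allows the Pareto index to differ from $p$, and contains Rivoirard's theorem as a special case. Theorem 4.2 describes the distribution of the radius under his original prior.

### 1.3 Contents

Section 2 fixes the notation. Section 3 states the general results. Section 4 applies them to Pareto priors and discusses examples. The proofs are collected in section 5.

## 2 Weak Besov spaces

### 2.1 Wavelet series and weak Besov balls

We identify a periodic wavelet series $f=\sum_{j,k}\beta_{jk}\psi_{jk}$ with its coefficients, indexed by $j\ge0$ and $0\le k<2^j$. The scaling coefficient has no influence on membership, and we set it to $0$. For $0<r,p<\infty$, put
$$\rho=\frac r2,\qquad w_j=2^{j(\rho-1)},\qquad Z=\sup_{\lambda>0}\ \lambda^p\sum_{j,k}w_j\mathbf 1_{|\beta_{jk}|>\lambda}.\tag{2.1}$$
The space $\mathcal W^*(r,p)$ is $\{Z<\infty\}$, and its ball of radius $R$ is $\{Z\le R^p\}$. We call *strong space* the set where $\sum_{j,k}w_j|\beta_{jk}|^p<\infty$. This is the sequence space of $\mathcal B_{\frac r{2p}-\frac12,p,p}$. It is contained in $\mathcal W^*(r,p)$, because this sum dominates $Z$.

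### 2.2 General weights and dyadic shells

Let $I$ be a countable set and let $(w_i)_{i\in I}$ be positive real numbers. For $x\in[0,\infty)^I$, define
$$\|x\|=\sup_{y>0}\ y\sum_iw_i\mathbf 1_{x_i>y}.$$
The quantity (2.1) corresponds to $i=(j,k)$ and $x_i=|\beta_{jk}|^p$. The functional $\|\cdot\|$ is nondecreasing in each coordinate, and
$$\|\max(x,x')\|\le\|x\|+\|x'\|.\tag{2.2}$$
For $n\in\mathbb Z$, we call $(2^n,2^{n+1}]$ the $n$-th *shell*, and we set
$$u_{in}=2^nw_i,\qquad Y_n(x)=\sum_iu_{in}\mathbf 1_{2^n<x_i\le2^{n+1}}.$$
Then
$$\sup_nY_n(x)\le\|x\|\le4\sup_nY_n(x).\tag{2.3}$$
The first inequality follows by taking $y=2^n$. For the second, if $2^m\le y<2^{m+1}$, then $y\sum_iw_i\mathbf 1_{x_i>y}\le2^{m+1}\sum_{n\ge m}2^{-n}Y_n(x)$.

## 3 The distribution of the weak Besov radius

### 3.1 The prior model

Let $X=(X_i)_{i\in I}$ be independent random variables with values in $[0,\infty)$. In the wavelet case, $X_{jk}=|\beta_{jk}|^p$. We write
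$$Z=\|X\|,\qquad\Lambda(t)=-\log\mathbb P(Z\le t),\qquad q_{in}=\mathbb P(2^n<X_i\le2^{n+1}).$$
The quantities $\Lambda$, $B$, $H$, $G$ take values in $[0,\infty]$, and $\log_+=\max(\log,0)$. Fix $t>0$.

The first term is the cost of pushing the coefficients below a deterministic element of the ball:
$$B(t)=\inf_{\|b\|\le t}\ \sum_i\log_+\frac1{2\,\mathbb P(X_i\le b_i)}.$$

Next, we call the pair $(i,n)$ *light* if
$$u_{in}\le t\qquad\text{and}\qquad\sum_{i':\,w_{i'}\le w_i}u_{i'n}q_{i'n}\le t,$$
and *heavy* otherwise. Let $L_n(t)$ be the set of $i$ such that $(i,n)$ is light. Considering an index of largest weight in each finite subset of $L_n(t)$ gives
$$\sum_{i\in L_n(t)}u_{in}q_{in}\le t.\tag{3.1}$$
The second term is the expected number of heavy pairs that occur:
$$H(t)=\sum_n\ \sum_{i\notin L_n(t)}q_{in}.$$

The third term accounts for the fluctuations of the light pairs:
$$G(t)=\sum_ne^{-8\theta_n(t)},\qquad\theta_n(t)=\sup\Big\{\theta\ge0:\sum_{i\in L_n(t)}u_{in}\min\big(1,q_{in}e^{\theta u_{in}/t}\big)\le4t\Big\}.$$
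By (3.1), $\log4\le\theta_n(t)\le\infty$. The idea of summing exponentials of the parameters at which tilted means reach a given level comes from Nagaev's (1972) criterion for the strong law of large numbers.

### 3.2 The main result

**Theorem 3.1.** *Let the weights be arbitrary positive numbers, let the $X_i$ be independent, and put $\Phi=B+H+G$. For every $t>0$,*
$$\frac1{11}\,\Phi(4t)\le\Lambda(t)\le4\,\Phi(t/113).\tag{3.2}$$
*Moreover, $\mathbb P(Z<\infty)\in\{0,1\}$, and*
$$Z<\infty\ \text{ a.s.}\iff H(t)+G(t)<\infty\ \text{ for some }t>0.$$
*In that case $\Phi(t)<\infty$ for all large $t$.*

The proof is in section 5.1.

**Note.** We have $\frac12\min(1,\Lambda(t))\le\mathbb P(Z>t)\le\min(1,\Lambda(t))$, so (3.2) also bounds the upper tail on both sides. Taking $X_{jk}=|\beta_{jk}-\beta^0_{jk}|^p$ gives the mass of balls centered at any fixed signal $\beta^0$, with the same constants.

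### 3.3 A closed formula for level-dependent priors

We now use the weights (2.1), and assume that the independent variables $X_{jk}$, $0\le k<2^j$, all have the law of one variable $X_j$. Write $q_{jn}=\mathbb P(2^n<X_j\le2^{n+1})$ and
$$s_{jn}=\frac t{2^nw_j},\qquad a_{jn}=\frac{2^{n+j\rho}q_{jn}}t.$$
Thus $s_{jn}$ is the number of coefficients of level $j$ needed for $Y_n$ to reach $t$, and $a_{jn}s_{jn}=2^jq_{jn}$ is the expected number of such coefficients in the $n$-th shell.

The pair $(j,n)$ is light exactly when $s_{jn}\ge1$ and $\sum_{j'}a_{j'n}\le1$. Here $j'$ runs over $j'\le j$ if $r>2$, over all levels if $r=2$, and over $j'\ge j$ if $r<2$. Hence
$$H(t)=\sum_{(j,n)\text{ heavy}}a_{jn}s_{jn}.$$
Let $\mathcal A_n$ be the set of $j$ such that $(j,n)$ is light and $s_{jn}<2^j$. Define
$$B^*(t)=\sum_j2^j\log_+\frac1{2\,\mathbb P(X_j\le t2^{-j\rho})},$$
$$G^*(t)=\sum_n\sum_{j\in\mathcal A_n}\Big(\frac{a_{jn}}e\Big)^{s_{jn}}\quad\text{if }r\ne2,\qquad G^*(t)=\sum_n\Big(\frac1e\sum_{j\in\mathcal A_n}a_{jn}\Big)^{t2^{-n}}\quad\text{if }r=2.$$

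**Theorem 3.2.** *Under these assumptions, put $\Phi^*=B^*+H+G^*$. There is a constant $K_r$, depending only on $r$, such that for every $t>0$,*
$$\frac19\,\Phi^*(4t)\le\Lambda(t)\le4\,\Phi^*(t/K_r).$$
*Moreover, $f\in\mathcal W^*(r,p)$ a.s. if and only if $H(t)+G^*(t)<\infty$ for some $t>0$. In that case $\Phi^*(t)<\infty$ for all large $t$.*

## 4 Priors based on Pareto distributions

### 4.1 Membership for every Pareto index

Fix $\nu,\delta,C,M>0$. Let the $P_{jk}$ be independent, with $\mathbb P(P_{jk}>x)=x^{-\nu}$ for $x\ge1$. Following Rivoirard (2001), we take
$$|\beta_{jk}|=\min\big(\alpha_j(P_{jk}-1),\mu_j\big),\qquad\alpha_j=C2^{-j\delta},\qquad\mu_j=\sqrt{\max(M^2,-2\log\alpha_j^\nu)}.\tag{4.1}$$
The signs play no role.

**Theorem 4.1.** *Under (4.1), for all $0<r,p<\infty$,*
$$f\in\mathcal W^*(r,p)\ \text{ a.s.}\iff\begin{cases}\dfrac r2\le\delta p&\text{if }p<\nu,\\[2mm]\dfrac r2<\max\Big(\delta\nu,\ 1+\delta p-\dfrac p\nu\Big)&\text{if }p\ge\nu.\end{cases}$$
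*When this condition holds, $f$ also lies a.s. in the strong space, except if $p<\nu$ and $r/2=\delta p$. In that case $f$ lies a.s. outside the strong space.*

**Note.** For $\nu=p$ the condition is $r/2<\delta p$, which is Rivoirard's theorem. With that index the realizations never separate the weak space from the strong one. They do so only with a lighter tail and the critical scaling.

### 4.2 The radius

We write $g\asymp h$ when $g/h$ stays between two positive constants. These may depend on the parameters of the prior and of the space.

**Theorem 4.2.** *Assume (4.1) with $\nu=p$, and let $d=\delta p-r/2>0$. As $t\to0$,*
$$-\log\mathbb P(Z\le t)\asymp t^{-1/d}.$$
*As $t\to\infty$, if $r>2$,*
$$\mathbb P(Z>t)\asymp\frac1t\left(\frac{(\log t)^{p/2}}t\right)^{2d/(r-2)},$$
*while for $r\le2$,*
$$-\log\mathbb P(Z>t)\asymp\begin{cases}t^{2/r}(\log t)^{1-p/r}&\text{if }r<2,\text{ or if }r=2\text{ and }p\le2,\\ t^{2/p}&\text{if }r=2\text{ and }p>2.\end{cases}$$

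### 4.3 Examples and discussion

None of the three terms can be removed from (3.2). Take first a single variable with weight $1$, so that $G=0$ and $H\le1$. If it is uniform on $(0,1)$, then $\Lambda(t)=\log(1/t)$ for $t<1$, so $B$ is needed. If it is uniform on $\{0,1\}$, then $B=0$ and $\Lambda(t)=\log2$ for $t<1$, so $H$ is needed.

The third term matters even for membership. Let $r=4$, and let $(\ell_j)$ be a nondecreasing sequence of integers with $0\le\ell_j\le j/2$. Let $X_j=2^{1-j-\ell_j}$ with probability $2^{\ell_j-j}$, and $X_j=0$ otherwise. Different levels occupy different shells. For $t\ge1$ we get $H(t)=0$, and every large level $j$ contributes $(et)^{-t2^{\ell_j}}$ to $G^*(t)$. Hence
$$f\in\mathcal W^*(4,p)\ \text{ a.s.}\iff\sum_j\exp(-K2^{\ell_j})<\infty\ \text{ for some }K.$$
This holds if $2^{\ell_j}\asymp\log j$ and fails if $2^{\ell_j}=o(\log j)$. In both cases $w_jX_j\le2$ and $\sup_yy\sum_{j,k}w_j\mathbb P(X_{jk}>y)\le4$. So bounds on the single coefficients and on the expected counts do not decide membership.

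We do not claim that the constants in Theorems 3.1 and 3.2 are optimal.

## 5 Appendix: Proofs

### 5.1 Proof of Theorem 3.1

Put $\zeta_{in}=\mathbf 1_{2^n<X_i\le2^{n+1}}$ and $Y_n=Y_n(X)$. When $n$ and $t$ are fixed, we write $q_i=q_{in}$, $v_i=u_{in}/t$ and $L=L_n(t)$, so that $Y_n/t=\sum_iv_i\zeta_{in}$.

By (2.2), the event $\{Z<\infty\}$ is unchanged when finitely many coordinates are modified. Its probability is therefore $0$ or $1$.

**Proof of necessity and of the lower bound on $\Lambda$.**

*Step 1: separation of the shells.* A finite family of variables is negatively associated if nondecreasing functions of two disjoint subfamilies always have nonpositive covariance. We use the following facts from Joag-Dev and Proschan (1983) and Dubhashi and Ranjan (1998).

- A family of $\{0,1\}$-valued variables whose sum is at most $1$ is negatively associated.
- A union of independent negatively associated families is negatively associated.
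- Nonnegative nonincreasing functions $g_n$ of disjoint subfamilies of such a family satisfy $\mathbb E\prod g_n\le\prod\mathbb Eg_n$.

Apply them to $(\zeta_{in})_{i\in F,|n|\le N}$, with $F$ finite, and to the indicators of the events $\{\sum_{i\in F}u_{in}\zeta_{in}\le t\}$. By (2.3), all these events occur when $Z\le t$. Letting $F\uparrow I$ and then $N\to\infty$, we get for every $t>0$
$$\Lambda(t)\ge\sum_n-\log\mathbb P(Y_n\le t)\ge\sum_n\mathbb P(Y_n>t).\tag{5.1}$$

*Step 2: the term $H$.* Fix $n$, $t$ and $i_0\notin L$. We claim that
$$-\log\mathbb P(Y_n\le t/4)\ge\frac14\sum_{i:\,w_i\ge w_{i_0}}q_i.\tag{5.2}$$
If $v_{i_0}>1$, the event $\{Y_n\le t/4\}$ forces $\zeta_{in}=0$ for all these $i$, and (5.2) follows from $1-q\le e^{-q}$.

Otherwise $\sum_{w_i\le w_{i_0}}v_iq_i>1$, so that
$$S:=\sum_iq_i\min(1,v_i/v_{i_0})>1/v_{i_0}.$$
Since $1-e^{-x}\ge\frac12\min(1,x)$ for $x\ge0$,
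$$\mathbb P(Y_n\le t/4)\le e^{1/(4v_{i_0})}\,\mathbb Ee^{-Y_n/(tv_{i_0})}\le\exp\Big(\frac1{4v_{i_0}}-\frac S2\Big)\le e^{-S/4}.$$
This is also valid if $S=\infty$, and it proves (5.2).

Apply (5.2) to an index of smallest weight in an arbitrary finite subset of $I\setminus L$. This shows that $-\log\mathbb P(Y_n\le t/4)\ge\frac14\sum_{i\notin L}q_i$. By (5.1),
$$H(t)\le4\Lambda(t/4).\tag{5.3}$$

*Step 3: the term $G$.* We use a change of measure of Cramér's type. Suppose that $\theta_n(t)<\infty$, take $\theta>\theta_n(t)$, and put $\tilde q_i=\min(1,q_ie^{\theta v_i})$. The sum $\sum_{i\in L}v_i\tilde q_i$ exceeds $4$ and its terms are at most $1$. So there is a finite $F\subset L$ with
$$4<\sum_{i\in F}v_i\tilde q_i\le5.$$
Let $P$ and $\tilde P$ be the product Bernoulli laws on $\{0,1\}^F$ with parameters $(q_i)$ and $(\tilde q_i)$, and let $V(z)=\sum_Fv_iz_i$. Under $\tilde P$ the variance of $V$ is at most $5$. Chebyshev's inequality gives $\tilde P(1<V<8)\ge4/9$.

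We have $q_i\ge e^{-\theta v_i}\tilde q_i$ and $1-q_i\ge1-\tilde q_i$. Hence $P(\{z\})\ge e^{-\theta V(z)}\tilde P(\{z\})$ for every $z$, and
$$\mathbb P(Y_n>t)\ge P(V>1)\ge\tfrac49e^{-8\theta}.$$
Let $\theta\downarrow\theta_n(t)$ and sum over $n$. By (5.1),
$$G(t)\le\tfrac94\Lambda(t).\tag{5.4}$$

*Step 4: the term $B$.* Assume that $\Lambda(t/4)<\infty$, and let $Q=\mathbb P(\,\cdot\mid Z\le t/4)$. Define
$$b_i=\min\{y\ge0:Q(X_i\le y)\ge3/4\}.$$
If $b_i>y$, then $Q(X_i>y)>1/4$. So for every $y>0$,
$$y\sum_iw_i\mathbf 1_{b_i>y}\le4\,\mathbb E_Q\Big[y\sum_iw_i\mathbf 1_{X_i>y}\Big]\le t.$$
Thus $\|b\|\le t$.

We bound the cost of $b$ by the argument behind the Donsker–Varadhan entropy inequality. Put $\varphi_i=\mathbb P(X_i\le b_i)$, which is positive because $Q\ll\mathbb P$. Let $F$ be a finite set of indices with $\varphi_i<1/2$, and put
$$c_i=\log\frac1{2\varphi_i},\qquad T=\sum_{i\in F}c_i\Big(\mathbf 1_{X_i\le b_i}-\frac12\Big).$$
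With $z_i=e^{-c_i/2}\in(0,1)$, independence gives
$$\mathbb Ee^T=\prod_{i\in F}\frac{3z_i-z_i^3}2\le1.$$
By Jensen's inequality,
$$\frac14\sum_{i\in F}c_i\le\mathbb E_QT\le\log\mathbb E_Qe^T\le\log\frac{\mathbb Ee^T}{\mathbb P(Z\le t/4)}\le\Lambda(t/4).$$
Taking the supremum over $F$, we obtain
$$B(t)\le\sum_i\log_+\frac1{2\,\mathbb P(X_i\le b_i)}\le4\Lambda(t/4).\tag{5.5}$$

Since $\Lambda$ is nonincreasing, (5.3), (5.4) and (5.5) give $\Phi(t)\le11\Lambda(t/4)$. This is the first inequality of (3.2). If $Z<\infty$ a.s., then $\Lambda(t/4)$, and hence $\Phi(t)$, is finite for all large $t$. □

**Proof of sufficiency and of the upper bound on $\Lambda$.** The following lemma reduces both statements to an estimate in a single shell.

**Lemma 5.1.** *Let $t,D>0$ and $g_n\ge0$. Suppose that, for every $n$ and all independent Bernoulli variables $(\xi_i)_{i\in L_n(t)}$ with $\mathbb E\xi_i\le4q_{in}$,*
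$$\mathbb P\Big(\sum_{i\in L_n(t)}u_{in}\xi_i>Dt\Big)\le\min\Big(\frac12,g_n\Big).\tag{5.6}$$
*Then, for every $t'>0$,*
$$\Lambda(t'+4Dt)\le2B(t')+4H(t)+2\sum_ng_n.$$
*If $H(t)+\sum_ng_n<\infty$, then $Z<\infty$ a.s.*

*Proof.* Take $b$ with $\|b\|\le t'$. Put $\varphi_i=\mathbb P(X_i\le b_i)$ and $A=\{i:\varphi_i<1/4\}$. On $A$ we have $\varphi_i\ge(2\varphi_i)^2$. So the event $E=\{X_i\le b_i\text{ for all }i\in A\}$ satisfies
$$-\log\mathbb P(E)\le2\sum_i\log_+\frac1{2\varphi_i}.$$
Set $X'_i=0$ for $i\in A$, and $X'_i=X_i\mathbf 1_{X_i>b_i}$ for $i\notin A$. The sequence $X'$ is independent of $E$. On $E$ we have $X\le\max(b,X')$, so by (2.2) and (2.3),
$$Z\le t'+4\sup_nY_n(X')\quad\text{on }E.$$

The shell probabilities $q'_{in}$ of $X'_i$ satisfy $q'_{in}\le q_{in}$ and $\sum_nq'_{in}\le3/4$. Enumerate $\mathbb Z$ as a sequence, write $n'\prec n$ if $n'$ comes before $n$, and put
$$\pi_{in}=\frac{q'_{in}}{1-\sum_{n'\prec n}q'_{in'}}\le\frac{q'_{in}}{q'_{in}+1/4}\le\frac{4q_{in}}{1+4q_{in}}.$$
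In particular $\pi_{in}\le4q_{in}$ and $1-\pi_{in}\ge e^{-4q_{in}}$.

Let the $\xi_{in}$ be Bernoulli($\pi_{in}$) variables, independent over all pairs $(i,n)$. By telescoping, the first success in the row $(\xi_{in})_n$ occurs at $n$ with probability $q'_{in}$. So the shell indicators of $X'$ have the same joint law as the indicators of these first successes, which are dominated by the $\xi_{in}$. Therefore
$$\begin{aligned}\mathbb P\Big(\sup_nY_n(X')\le Dt\Big)&\ge\prod_{(i,n)\text{ heavy}}(1-\pi_{in})\ \prod_n\mathbb P\Big(\sum_{i\in L_n(t)}u_{in}\xi_{in}\le Dt\Big)\\&\ge\exp\Big(-4H(t)-2\sum_ng_n\Big).\end{aligned}$$
The last step uses (5.6) and $1-x\ge e^{-2x}$ on $[0,1/2]$. Multiplying by $\mathbb P(E)$ and optimizing over $b$ proves the first assertion.

Now suppose that $H(t)+\sum_ng_n<\infty$. By the Borel–Cantelli lemma, a.s. only finitely many heavy pairs have $\zeta_{in}=1$. Each sum $\sum_{i\in L_n(t)}u_{in}\zeta_{in}$ is a.s. finite by (3.1). By (5.6) and Borel–Cantelli, a.s. only finitely many of these sums exceed $Dt$. Thus $\sup_nY_n<\infty$ a.s. □

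It remains to verify (5.6). Let the $\xi_i$ be as in the lemma. For $L'\subset L$ and $\theta>0$,
$$\log\mathbb E\exp\Big(\theta\sum_{L'}v_i\xi_i\Big)\le4\sum_{L'}q_i(e^{\theta v_i}-1)\le4\theta\sum_{L'}v_iq_ie^{\theta v_i}.\tag{5.7}$$
Take $0<\theta<\theta_n(t)$ and $L'=\{i\in L:q_ie^{\theta v_i}<1\}$. By the definition of $\theta_n(t)$, we have $\sum_{L\setminus L'}v_i\le4$, and the right side of (5.7) is at most $16\theta$. Hence
$$\mathbb P\Big(\sum_Lv_i\xi_i>28\Big)\le e^{16\theta-24\theta}=e^{-8\theta}.$$
Let $\theta\uparrow\theta_n(t)$, and recall that $\theta_n(t)\ge\log4$. We obtain (5.6) with $D=28$ and $g_n=e^{-8\theta_n(t)}$. Lemma 5.1 with $t'=t$ gives $\Lambda(113t)\le4\Phi(t)$, as well as the sufficiency of the membership condition. □

### 5.2 Proof of Theorem 3.2

Put $\kappa=(1-2^{-\rho})^{-1}$, so that $\sum_{j:\,2^{j\rho}\le x}2^{j\rho}\le\kappa x$ for all $x>0$.

Fix $n$ and $t$, and divide $\mathcal A_n$ into *cells* made of the levels of equal weight. The cells are single levels if $r\ne2$, and there is at most one cell if $r=2$. For a cell $c$, let $s_c\ge1$ be the common value of the $s_{jn}$, and put
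$$a_c=\sum_{j\in c}a_{jn},\qquad\tau_c=s_c\log(e/a_c).$$
By (3.1), $\sum_ca_c\le1$, so $\tau_c\ge1$. The contribution of the $n$-th shell to $G^*(t)$ is $g_n=\sum_ce^{-\tau_c}$.

**Proof of necessity and of the lower bound on $\Lambda$.** The law $Q$ of Step 4 is invariant under permutations within a level. So the sequence $b$ built there has a single value $b_j$ on level $j$. Since $2^{j\rho}b_j\le\|b\|\le t$, (5.5) gives $B^*(t)\le4\Lambda(t/4)$.

For a cell $c$, let $N=\lfloor s_c\rfloor$. Then $N>s_c/2$, and $N<2^j$ for all $j\in c$. Form $N$ disjoint groups of indices, each containing $\lfloor2^j/N\rfloor\ge2^j/(2s_c)$ indices from every level $j\in c$.

In each group, the expected number of variables in the $n$-th shell is at least $a_c/2$. The group therefore contains such a variable with probability at least $1-e^{-a_c/2}\ge a_c/e$. If all the groups do, the cell contributes at least $Nt/s_c>t/2$ to $Y_n$. This happens with probability at least $(a_c/e)^N\ge e^{-\tau_c}$.

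The cells are independent, so $\mathbb P(Y_n\le t/2)\le e^{-g_n}$. By (5.1), $G^*(t)\le\Lambda(t/2)$. Together with (5.3), this gives $\Phi^*(t)\le9\Lambda(t/4)$, and necessity follows as before. □

**Proof of sufficiency and of the upper bound on $\Lambda$.** The sequence $b_{jk}=t2^{-j\rho}$ satisfies $\|b\|\le\kappa t$. Hence $B(\kappa t)\le B^*(t)$.

We verify (5.6). The light levels outside $\mathcal A_n$ satisfy $2^{n+j\rho}\le t$, so together they contribute at most $\kappa$ to $\sum_Lv_i\xi_i$. Let $V$ be the contribution of the levels in $\mathcal A_n$. Put $\tau=\inf_c\tau_c\in[1,\infty]$ and take $0<\theta<\tau/2$. Then $a_c\le e^{1-2\theta/s_c}$ for every cell, and (5.7) gives
$$\log\mathbb Ee^{\theta V}\le4\theta\sum_ca_ce^{\theta/s_c}\le4\theta\Big(e+\sum_{c:\,\theta/s_c>1}e^{1-\theta/s_c}\Big)\le K'_r\,\theta.$$
Indeed, the last sum is at most $1$ if $r=2$, and at most $\sum_{l\ge0}\exp(1-2^{l|\rho-1|})$ otherwise.

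Thus $\mathbb P(V>K'_r+2)\le e^{-2\theta}$. Letting $\theta\uparrow\tau/2$, this probability is at most $e^{-\tau}\le\min(1/2,g_n)$. So (5.6) holds with $D=\kappa+K'_r+2$. Lemma 5.1 with $t'=\kappa t$ completes the proof, with $K_r=\kappa+4D$. □

### 5.3 Proof of Theorem 4.1

From now on, $c$ and $K$ are positive constants that may change from line to line. Put $\gamma=\nu/p$ and $m_j=\mu_j^p$. The sequence $(m_j)$ is nondecreasing, $m_j\ge M^p$, and $m_j\asymp(1+j)^{p/2}$. We have $X_j\le m_j$ and
$$\mathbb P(X_j>x)=\big(1+x^{1/p}/\alpha_j\big)^{-\nu}\asymp\min\big(1,(\alpha_j^p/x)^\gamma\big)\qquad(0<x<m_j).\tag{5.8}$$
Consequently,
$$q_{jn}\le(\alpha_j^p2^{-n})^\gamma\,\mathbf 1_{2^n<m_j},\qquad\text{and}\qquad q_{jn}\ge c\,(\alpha_j^p2^{-n})^\gamma\ \text{ if }\alpha_j^p\le2^n<m_j.\tag{5.9}$$
For the lower bound, integrate the density $\nu(1+x)^{-\nu-1}$ of $P_{jk}-1$ over $(y,2^{1/p}y]$, where $y=2^{n/p}/\alpha_j\ge1$.

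**Proof of necessity.** By Theorem 3.2, $H(t)<\infty$ for some $t$.

Suppose that $\rho>\delta p$. For large $j$, choose $n$ with $\alpha_j^p\le2^n<2\alpha_j^p$. By (5.9), $q_{jn}\ge c$ and $a_{jn}>1$. These pairs are heavy, so $H(t)=\infty$, a contradiction. This settles the case $p<\nu$.

Now let $p\ge\nu$, and suppose that $\rho\ge\max(\delta\nu,1+\delta p-1/\gamma)$.

If $\rho>1$, then $2t/w_j<m_j$ for large $j$, and (5.8) gives
$$2^j\,\mathbb P(w_jX_j>2t)\ge c\min\big(2^j,2^{j(1+\gamma(\rho-1-\delta p))}\big)\ge c.$$
A value with $w_jX_j>2t$ lies in a shell with $2^nw_j>t$. Hence $H(t)=\infty$, a contradiction.

If $\rho\le1$, fix $n$ with $2^n<M^p$. By (5.9), $q_{jn}\ge c2^{-j\delta\nu}$ for large $j$, so $\sum_j2^{j\rho}q_{jn}=\infty$. But the light levels contribute at most $2^{-n}t$ to this sum by (3.1), and the heavy levels contribute at most $H(t)$. This is again a contradiction. □

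**Proof of sufficiency.** Let $p\ge\nu$, so that $\gamma\le1$. For $0<\gamma'<\gamma$ we have $\mathbb P(X_j>x)\le(\alpha_j^p/x)^{\gamma'}$. Integration gives
$$\mathbb EX_j\le K\alpha_j^{p\gamma'}m_j^{1-\gamma'},\qquad\mathbb E\min(1,w_jX_j)\le K(w_j\alpha_j^p)^{\gamma'}.$$
Take $\gamma'$ close to $\gamma$. Use the first bound if $\rho<\delta\nu$, and the second if $\rho<1+\delta p-1/\gamma$. In both cases $\sum_j2^j\,\mathbb E\min(1,w_jX_j)<\infty$, so $f$ lies a.s. in the strong space.

If $p<\nu$ and $\rho<\delta p$, the same conclusion follows from $\mathbb EX_j\le K\alpha_j^p$.

There remains the case $\gamma>1$ and $\rho=\delta p$. Put $z=2^{n+j\rho}=t2^j/s_{jn}$. By (5.9), $ta_{jn}\le K\min(z,z^{1-\gamma})$, and the sum of these bounds over $j$ is bounded uniformly in $n$. Fix $t$ so large that $\sum_ja_{jn}\le1$ for all $n$. Then the heavy pairs are those with $s_{jn}<1$, and
$$a_{jn}\le K2^{j(1-\gamma)}s_{jn}^{\gamma-1}.$$
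For $a\le1\le s$ we have $(a/e)^s\le ae^{-s}$. For fixed $j$, the $s_{jn}$ form a geometric progression of ratio $2$. Hence, for every $r$,
$$H(t)+G^*(t)\le K\sum_j2^{j(1-\gamma)}\Big(\sum_{n:\,s_{jn}<1}s_{jn}^\gamma+\sum_{n:\,s_{jn}\ge1}s_{jn}^{\gamma-1}e^{-s_{jn}}\Big)<\infty.$$
So $f\in\mathcal W^*(r,p)$ a.s.

Finally, in this case $\mathbb P(X_j>\alpha_j^p)=2^{-\nu}$ for large $j$. By Chebyshev's inequality and Borel–Cantelli, a.s. every large level has at least $2^{j-\nu-1}$ variables above $\alpha_j^p$. Each such level contributes at least $2^{-\nu-1}C^p$ to $\sum_{j,k}w_jX_{jk}$, which therefore diverges. □

### 5.4 Proof of Theorem 4.2

Here $\gamma=1$, and the constants do not depend on $t$. All the rates in the statement are regularly varying, so constant factors in the argument of $\Lambda$ are harmless. Put
$$\varepsilon_j=\frac{C^p\,2^{-jd}}{(1-2^{-d})\,t},\qquad\sigma_j=\frac t{w_jm_j}.$$
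By (5.9), $\sum_{j'\ge j}a_{j'n}\le\varepsilon_j$, and $q_{jn}>0$ implies $s_{jn}>\sigma_j$.

**A general bound.** Suppose that $\varepsilon_J\le1/2$, and replace the levels below $J$ by zero. We claim that the resulting prior satisfies
$$\Phi^*(t)\le4\sum_{j\ge J:\ \sigma_j<2^j}\varepsilon_j^{\max(1,\sigma_j)}.\tag{5.10}$$
First, $B^*(t)=0$, because $\mathbb P(X_j>t2^{-j\rho})\le\varepsilon_j\le1/2$ for $j\ge J$.

Next, the heavy pairs are those with $s_{jn}<1$. Level $j$ therefore contributes to $H(t)$ only if $\sigma_j<1$, and then it contributes at most $2\varepsilon_j$.

Last, each nonzero term of $G^*(t)$ is at most $\varepsilon_j^{s_{jn}}$, where $\max(1,\sigma_j)\le s_{jn}<2^j$. When $r=2$, we take for $j$ the first level of $\mathcal A_n$ with $q_{jn}>0$. For fixed $j$, these bounds sum over $n$ to at most $2\varepsilon_j^{\max(1,\sigma_j)}$. This proves (5.10).

**Small balls.** For $t<M^p$,
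$$\mathbb P(X_j\le t2^{-j\rho})=1-\big(1+(t2^{jd})^{1/p}/C\big)^{-p}\asymp\min\big(1,(t2^{jd})^{1/p}\big).$$
For small $t$, this probability is at most $1/4$ at some level with $2^j\asymp t^{-1/d}$. Hence $9\Lambda(t/4)\ge B^*(t)\ge ct^{-1/d}$.

Conversely, let $J$ be the first level with $\varepsilon_J\le1/2$, so that $2^J\asymp t^{-1/d}$. The event that $X_{jk}\le t2^{-j\rho}$ for all $j<J$ and all $k$ has probability at least
$$\exp\Big(-K\sum_{j<J}2^j(J-j)\Big)\ge\exp(-K2^J).$$
On this event, the levels below $J$ contribute at most $\kappa t$ to $Z$. By (5.10) and Theorem 3.2, the other levels contribute at most $K_rt$ with probability at least $e^{-K}$. Independence and (2.2) give $\Lambda((\kappa+K_r)t)\le Kt^{-1/d}$.

**Upper tails.** For large $t$, (5.10) holds with $J=0$. Also $\Lambda(t)\sim\mathbb P(Z>t)$, since $Z<\infty$ a.s.

To bound $\Phi^*(t)$ from below, take $j$ with $\sigma_j<2^{j-1}$, and take $n$ with $m_j/2\le2^n<m_j$. Such a $j$ is large when $t$ is large, so (5.9) gives $a_{jn}\ge c\varepsilon_j$. Moreover $\sigma_j<s_{jn}\le2\sigma_j<2^j$. Keeping only this pair in $H$ or in $G^*$, we obtain
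$$\Phi^*(t)\ge c\,\varepsilon_j\sigma_j\ \text{ if }\sigma_j<\tfrac12,\qquad\Phi^*(t)\ge(c\,\varepsilon_j)^{2\sigma_j}\ \text{ if }1\le\sigma_j<2^{j-1}.\tag{5.11}$$

*Case $r>2$.* The ratios $\sigma_j/\sigma_{j+1}$ lie in $[2^{\rho-1},K]$. Let $j_0$ be the first level with $\sigma_{j_0}<1/2$. Then $\sigma_{j_0}\asymp1$ and $2^{j_0(\rho-1)}\asymp t/(\log t)^{p/2}$. By (5.11), $\Phi^*(t)\ge c\varepsilon_{j_0}$.

In (5.10), the levels $j\ge j_0$ contribute at most $K\varepsilon_{j_0}$. For $j=j_0-l$ with $l\ge1$,
$$\varepsilon_j^{\max(1,\sigma_j)}\le\varepsilon_{j_0}2^{ld}\,2^{1-\sigma_j},\qquad\sigma_j\ge\tfrac12\,2^{(l-1)(\rho-1)}.$$
These terms also sum to at most $K\varepsilon_{j_0}$. So $\Phi^*(t)\asymp t^{-1}2^{-j_0d}$, which is the stated rate.

*Case $r\le2$.* Let $j_1$ be the first level with $\sigma_j<2^j$, that is, with $2^{j\rho}m_j>t$. Then
$$j_1\asymp\log t,\qquad\sigma_{j_1}\asymp2^{j_1}\asymp\big(t/(\log t)^{p/2}\big)^{1/\rho},$$
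and $\log(1/\varepsilon_j)\asymp j$ for $j\ge j_1$. Put $h(t)=\min_{j\ge j_1}j\max(1,\sigma_j)$. Each term of (5.10) is at most $\exp(-c\,h(t)-cj)$, so $\Phi^*(t)\le Ke^{-c\,h(t)}$. To evaluate $h$, note that $j\sigma_j\asymp t\,2^{j(1-\rho)}j^{1-p/2}$.

Suppose that $r<2$, or that $r=2$ and $p\le2$. The last expression is then nondecreasing for large $j$, so
$$h(t)\asymp j_12^{j_1}\asymp t^{2/r}(\log t)^{1-p/r}.$$
The second bound of (5.11) at $j=j_1+\lceil1/\rho\rceil$ gives $\Phi^*(t)\ge e^{-Kh(t)}$.

Suppose that $r=2$ and $p>2$. Then
$$h(t)\asymp\min_{j\ge j_1}\max(j,\,tj^{1-p/2})\asymp t^{2/p}.$$
The last level with $m_j\le t$ satisfies $j\asymp t^{2/p}$ and $1\le\sigma_j\le K$. Applying (5.11) at this level gives $\Phi^*(t)\ge e^{-Kh(t)}$ again.

In both situations $-\log\Phi^*(t)\asymp h(t)$, and Theorem 3.2 concludes the proof. □
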